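# Jensen's Inequality Explains Informational Collapse in $\beta$-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\beta$-VAE weights the Kullback–Leibler (KL) term of a variational autoencoder by a parameter $\beta$. Vu, Wan, and Wei (2026) proved that, in a linear-Gaussian model with $\beta>1$, alternating optimization converges from every initialization to a solution that carries no information about the generative factors. We give a simpler proof, which follows one number rather than a product of matrices. A sweep of the algorithm normalizes a density ratio, takes its $\beta$-th root, and normalizes it again. The root divides the mean negative logarithm of the ratio by $\beta$, and by Jensen's inequality neither normalization increases it. The limits of all four parameters and the exponential decay of the mutual information follow. The contraction makes no use of Gaussian structure, so it also gives collapse for arbitrary data distributions and priors when the encoder and decoder are unrestricted.

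## 1 Introduction

A latent representation can separate the factors that generate the data only if it retains information about them. The $\beta$-VAE (Higgins et al., 2017) encourages separation by pulling the encoder toward a factorized prior, but the same pull can erase that information.

Vu, Wan, and Wei (2026, Theorem 3.2) made this precise for linear-Gaussian models and called it *informational collapse*. They obtain the alternating updates from four matrix gradients and the Woodbury identity. They then bound the encoder covariance in the Loewner order, telescope a matrix recursion for the encoder gain, estimate its spectral norm, and compute the mutual information by a Schur complement. This shows that the gain vanishes. The limits of the other three parameters are stated without a separate argument.

We work instead with the average KL divergence $D$ of the prior relative to the encoder, which is the usual regularizer with its arguments exchanged. Taking the logarithm of the update and averaging shows that every sweep divides $D$ by at least $\beta$. Since $D$ measures the departure of the whole encoder from the prior, it controls the gain and the covariance together.

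**Summary of Contributions**

- **A Scalar Proof of Collapse:** We derive the full theorem from the inequality $D_{t+1}\le D_t/\beta$. The proof needs no matrix differentiation, inversion identity, preliminary covariance bound, or telescoping product. It assumes no lemma of the original paper.
- **Collapse Beyond the Gaussian Model:** The same inequality gives exponential loss of information for any data distribution and prior, provided that the updates range over all conditional distributions and $D_0<\infty$.

## 2 Related Work

**Collapse in Linear Models.** Lucas et al. (2019) and Wang & Ziyin (2022) studied posterior collapse through the loss landscape of linear VAEs. Doutsas & Figliuzzi (2026) obtained local stability thresholds for affine decoders whose other likelihood parameters are fixed. The global convergence theorem considered here, in which the full decoder covariance is learned, is due to Vu et al. (2026). Theirs is the only earlier proof of it that we know.

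**Unrestricted Encoders and Decoders.** It is known that the optimal decoder is a Bayes posterior and that the optimal encoder is a tempered posterior (Ganea et al., 2019; Camuto et al., 2021). Ganea et al. combined these two relations to argue that critical points of the nonparametric objective are collapsed. The rate–distortion bounds of Alemi et al. (2018) likewise imply that unrestricted global minimizers are collapsed for $\beta>1$. These results concern solutions rather than convergence of the iteration.

**Divergences as Potentials.** Tracking the KL divergence between a limit and the current iterate is a classical technique (Arimoto, 1972; Blahut, 1972; Csiszár & Tusnády, 1984). It gives geometric rates for mirror descent under relative smoothness and strong convexity (Lu et al., 2018; Aubin-Frankowski et al., 2022), a setting that Chopin et al. (2024) connected with tempering. Alternating normalization is familiar from Sinkhorn (1964), and Chechik et al. (2005) used the fact that Blahut–Arimoto-type updates preserve Gaussianity. Our potential is a fixed-prior variant of lautum information (Palomar & Verdú, 2008). Our contribution is to observe that this potential reduces the collapse theorem to Jensen's inequality.

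## 3 Linear-Gaussian Framework

### 3.1 Generative Model

We use the model of Vu et al. (2026). Factors $\mathbf v\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\mathbf v})$ produce the observation $\mathbf y=\boldsymbol\Gamma\mathbf v+\tilde{\mathbf z}\in\mathbb R^n$, with independent noise $\tilde{\mathbf z}\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$. Thus $p(\mathbf y)=\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\mathbf y})$ with $\boldsymbol\Sigma_{\mathbf y}\succ\mathbf 0$. The prior on the latent variable $\mathbf x\in\mathbb R^m$, the encoder, and the decoder are

$$p(\mathbf x)=\mathcal N(\mathbf 0,\mathbf I_m),\qquad q(\mathbf x|\mathbf y)=\mathcal N(\mathbf B\mathbf y,\mathbf W),\qquad p(\mathbf y|\mathbf x)=\mathcal N(\mathbf A\mathbf x,\mathbf Z).$$

The positive definite matrices $\mathbf W$ and $\mathbf Z$ are written $\boldsymbol\Sigma_{\mathbf w}$ and $\boldsymbol\Sigma_{\mathbf z}$ in the original paper. Mutual information is computed along the Markov chain $\mathbf v\to\mathbf y\to\mathbf x$ defined by the encoder.

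### 3.2 Variational Objective

The objective is

$$\mathcal L_\beta=\mathbb E_{p(\mathbf y)q(\mathbf x|\mathbf y)}\left[-\log p(\mathbf y|\mathbf x)+\beta\log\frac{q(\mathbf x|\mathbf y)}{p(\mathbf x)}\right].$$

Alternating optimization (Vu et al., 2026, Algorithm 1 with $\lambda=0$) starts from any $\mathbf B_0$ and any $\mathbf W_0\succ\mathbf 0$, and repeats

$$\mathbf Z_t=(\boldsymbol\Sigma_{\mathbf y}^{-1}+\mathbf B_t^\top\mathbf W_t^{-1}\mathbf B_t)^{-1},\qquad \mathbf A_t=\mathbf Z_t\mathbf B_t^\top\mathbf W_t^{-1},\tag{1}$$

$$\mathbf W_{t+1}=(\mathbf I_m+\beta^{-1}\mathbf A_t^\top\mathbf Z_t^{-1}\mathbf A_t)^{-1},\qquad \mathbf B_{t+1}=\beta^{-1}\mathbf W_{t+1}\mathbf A_t^\top\mathbf Z_t^{-1}.\tag{2}$$

Here $t$ counts full sweeps, and the iteration runs without a stopping rule. We write $q_t(\mathbf x|\mathbf y)$ and $p_t(\mathbf y|\mathbf x)$ for the resulting encoder and decoder.

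### 3.3 Informational Collapse

From now on, $\mathbb E_{\mathbf x}$ averages over $p(\mathbf x)$, $\mathbb E_{\mathbf y}$ averages over $p(\mathbf y)$, and $\mathbb E=\mathbb E_{\mathbf x}\mathbb E_{\mathbf y}$ averages over their *product*. Define

$$r_t(\mathbf x,\mathbf y)=\frac{q_t(\mathbf x|\mathbf y)}{p(\mathbf x)},\qquad D_t=-\mathbb E\log r_t=\mathbb E_{\mathbf y}\,\mathrm{KL}\big(p(\mathbf x)\,\|\,q_t(\mathbf x|\mathbf y)\big).$$

**Lemma 3.1** (Density Form of a Sweep). *The updates (1) and (2) give*

$$r_{t+1}=\frac{(r_t/a_t)^{1/\beta}}{b_t},\qquad\text{where}\quad a_t(\mathbf x)=\mathbb E_{\mathbf y}[r_t],\quad b_t(\mathbf y)=\mathbb E_{\mathbf x}\big[(r_t/a_t)^{1/\beta}\big].\tag{3}$$

*Proof.* Complete the square, as shown in Appendix A.

Both normalizers in (3) have mean at most one, so their logarithms have nonpositive mean. This is what drives the collapse.

**Theorem 3.2** (Informational Collapse; Vu et al., 2026). *Let $\beta>1$. For every initialization,*

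$$(\mathbf A_t,\mathbf B_t,\mathbf Z_t,\mathbf W_t)\longrightarrow(\mathbf 0,\mathbf 0,\boldsymbol\Sigma_{\mathbf y},\mathbf I_m).$$

*This limit is the only fixed point of the iteration, and at it $\mathbf x$ is independent of $\mathbf v$. The gain $\mathbf B_t$ and the mutual information $I(\mathbf x;\mathbf v)^{(t)}$ tend to zero exponentially fast.*

*Proof.* Appendix B proves this, with the explicit bound $I(\mathbf x;\mathbf v)^{(t)}\le D_t\le\beta^{-t}D_0$.

## 4 Convergence Rates and the Role of Gaussianity

### 4.1 Rate for the Encoder Gain

The contraction of $D_t$ gives $\|\mathbf B_t\|_2=O(\beta^{-t/2})$. The original theorem specifies no rate, but its proof gives the better exponent $\beta^{-t}$. That estimate can also be read off from (3).

The only term of $\log r_t$ that involves both variables is $\mathbf x^\top\mathbf W_t^{-1}\mathbf B_t\mathbf y$. The normalizers leave this term unchanged, and the root divides it by $\beta$. Hence $\mathbf W_t^{-1}\mathbf B_t=\beta^{-t}\mathbf W_0^{-1}\mathbf B_0$, which is the identity found by Vu et al. As they note, (2) gives $\mathbf W_t\preceq\mathbf I_m$ for $t\ge1$, and therefore

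$$\|\mathbf B_t\|_2\le\beta^{-t}\|\mathbf W_0^{-1}\mathbf B_0\|_2\qquad(t\ge1).$$

Our proof of Theorem 3.2 does not use this refinement.

### 4.2 Arbitrary Data Distributions and Priors

The recursion (3) makes sense for any distributions of $\mathbf x$ and $\mathbf y$, discrete or continuous. It describes exact alternating minimization of $\mathcal L_\beta$ over all encoders and decoders, as explained at the end of Appendix A.

**Proposition 4.1** (Collapse for General Distributions). *Let $\beta>1$, and let the prior and the data distribution be arbitrary probability measures. Suppose that $r_0>0$ is measurable, $\mathbb E_{\mathbf x}r_0=1$, and $D_0<\infty$. Define $r_t$ by (3), and let the encoder $q_t$ have density $r_t$ with respect to the prior. Then, for any Markov chain $\mathbf v\to\mathbf y\to\mathbf x$ with these encoders,*

$$D_t\le\beta^{-t}D_0,\qquad I(\mathbf x;\mathbf v)^{(t+1)}\le\frac{\beta^{-t}D_0}{\beta-1}.$$

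*Proof.* The argument is given in Appendix C.

## 5 Conclusion

Informational collapse under alternating optimization follows from one scalar inequality. Taking a $\beta$-th root contracts the reverse KL divergence, and normalization cannot undo the contraction. The linear-Gaussian model collapses because it is closed under the unrestricted updates. The argument does not cover gradient training, or families that lack this closure, such as decoders with a fixed noise variance.

## A Proof of Lemma 3.1

*Proof.* For $\mathbf J\succ\mathbf 0$, the density proportional to $\exp(-\frac12\mathbf u^\top\mathbf J\mathbf u+\mathbf u^\top\mathbf h)$ is $\mathcal N(\mathbf J^{-1}\mathbf h,\mathbf J^{-1})$.

As a function of $\mathbf y$, the product $p(\mathbf y)q_t(\mathbf x|\mathbf y)$ has $\mathbf J=\boldsymbol\Sigma_{\mathbf y}^{-1}+\mathbf B_t^\top\mathbf W_t^{-1}\mathbf B_t$ and $\mathbf h=\mathbf B_t^\top\mathbf W_t^{-1}\mathbf x$. By (1), it normalizes to $p_t(\mathbf y|\mathbf x)$. Thus $p_t(\mathbf y|\mathbf x)=p(\mathbf y)\,r_t/a_t$.

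As a function of $\mathbf x$, the product $p(\mathbf x)p_t(\mathbf y|\mathbf x)^{1/\beta}$ has $\mathbf J=\mathbf I_m+\beta^{-1}\mathbf A_t^\top\mathbf Z_t^{-1}\mathbf A_t$ and $\mathbf h=\beta^{-1}\mathbf A_t^\top\mathbf Z_t^{-1}\mathbf y$. By (2), it normalizes to $q_{t+1}(\mathbf x|\mathbf y)$. Thus $q_{t+1}(\mathbf x|\mathbf y)=p(\mathbf x)(r_t/a_t)^{1/\beta}/b_t$, which is (3). $\square$

*Remark.* The same computation derives (1) and (2) from the objective. For a fixed encoder, $\mathcal L_\beta$ is a constant plus the average KL divergence of the first normalized product relative to the decoder. For a fixed decoder, it is a constant plus $\beta$ times the average KL divergence of the encoder relative to the second normalized product. The two normalized products are therefore the exact minimizers over all conditional distributions.

## B Proof of Theorem 3.2

### B.1 Scalar Contraction

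We have $\mathbb E a_t=\mathbb E r_t=1$. Since $\beta>1$, Jensen's inequality gives $\mathbb E b_t\le(\mathbb E[r_t/a_t])^{1/\beta}=1$. Take logarithms in (3) and average. All the logarithms are polynomials of degree at most two, so they are integrable. Applying Jensen's inequality again,

$$D_{t+1}=\frac{D_t+\mathbb E\log a_t}{\beta}+\mathbb E\log b_t\;\le\;\frac{D_t+\log\mathbb E a_t}{\beta}+\log\mathbb E b_t\;\le\;\frac{D_t}{\beta}.\tag{4}$$

Hence $D_t\le\beta^{-t}D_0$.

### B.2 Informational Collapse

Put $\mathbf C_t=\mathbf W_t^{-1/2}\mathbf B_t\boldsymbol\Sigma_{\mathbf y}^{1/2}$, and let $w_{t,1},\dots,w_{t,m}$ be the eigenvalues of $\mathbf W_t$. The standard formula for the KL divergence between Gaussians reads

$$2D_t=\|\mathbf C_t\|_F^2+\sum_{i=1}^m\Big(\frac1{w_{t,i}}-1+\log w_{t,i}\Big).$$

The function $1/w-1+\log w$ decreases strictly to zero on $(0,1]$ and increases strictly on $[1,\infty)$. Therefore $\mathbf W_t\to\mathbf I_m$ and $\|\mathbf C_t\|_F^2\le2\beta^{-t}D_0$, so $\mathbf B_t=O(\beta^{-t/2})$. By continuity of (1), $(\mathbf A_t,\mathbf Z_t)\to(\mathbf 0,\boldsymbol\Sigma_{\mathbf y})$.

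The limit is a fixed point by substitution, and it is the only one because every orbit converges to it. Its encoder is the prior, so there $\mathbf x$ is independent of $\mathbf v$. Finally, data processing, the Gaussian mutual-information formula, and $\log(1+u)\le u$ give

$$I(\mathbf x;\mathbf v)^{(t)}\le I(\mathbf x;\mathbf y)^{(t)}=\tfrac12\log\det(\mathbf I_m+\mathbf C_t\mathbf C_t^\top)\le\tfrac12\|\mathbf C_t\|_F^2\le D_t\le\beta^{-t}D_0.\qquad\square$$

## C Proof of Proposition 4.1

*Proof.* Appendix B.1 used Gaussianity only for integrability, which we now check by induction. The function $\log r_0$ is integrable because $\log r_0\le r_0$ and $D_0<\infty$. Suppose that $\log r_t$ is integrable. Jensen's inequality gives, almost everywhere,

$$\mathbb E_{\mathbf y}\log r_t\le\log a_t\le a_t,\qquad \beta^{-1}\mathbb E_{\mathbf x}\log(r_t/a_t)\le\log b_t\le b_t.$$

Since $\mathbb E a_t=1$ and $\mathbb E b_t\le1$, the functions $\log a_t$, $\log b_t$, and $\log r_{t+1}$ are integrable in turn. Thus (4) holds, and $D_t\le\beta^{-t}D_0$.

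For the information bound, write $r=r_{t+1}$ and $d=r_t/a_t$. By (3) and $\log u\le u-1$,

$$(\beta-1)\,r\log r=r\log(d/r)-\beta r\log b_t\le d-r-\beta r\log b_t.$$

We have $\mathbb E d=1$ and $\mathbb E_{\mathbf x}r=1$, and $b_t$ depends only on $\mathbf y$. Averaging and using the equality in (4), we obtain

$$(\beta-1)\,\mathbb E[r\log r]\le-\beta\,\mathbb E\log b_t=D_t+\mathbb E\log a_t-\beta D_{t+1}\le D_t.$$

Let $\bar q$ be the marginal law of $\mathbf x$ under the encoder $q_{t+1}$. The chain rule for KL divergence and data processing give

$$\mathbb E[r\log r]=I(\mathbf x;\mathbf y)^{(t+1)}+\mathrm{KL}\big(\bar q\,\|\,p(\mathbf x)\big)\ge I(\mathbf x;\mathbf v)^{(t+1)}.$$

Combining the last two displays with $D_t\le\beta^{-t}D_0$ proves the claim. $\square$
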